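\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\da}{\Delta\alpha}
\newcommand{\ha}{\hat\alpha}

\title{A Short Stability Proof for Adaptive Gain-scheduling Control of
Continuous-time Systems with Constant Polytopic Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the adaptive gain-scheduling theorem of Oliveira,
Campos and Mozelli. One cancellation splits their matrix condition into two
exact time derivatives, from which boundedness and convergence follow without
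auxiliary lemmas. The theorem is false as printed, so it is proved under the
premises of the original argument: i) the condition uses the matrix derived in
that argument, which differs from the printed one by a sign and an index order;
ii) the uncertain parameter is constant; and iii) the condition holds on a
closed set containing the estimation error. Examples show that none of the
three can be dropped.
\end{abstract}

\noindent\emph{Key words:} Adaptive control; Gain scheduling; Polytopic
uncertainty; Linear matrix inequality (LMI).

\section{Introduction}

A linear plant known only to lie in a polytope can be controlled by one robust
gain, or by a combination of gains whose weights are adjusted online.
\citet{cnp16,cnp21} gave LMI conditions for the second design.

Recently, \citet{ocm} proposed a condition that avoids the upper bounds used in
\citet{cnp21}. Their proof, the only one we know for this condition, adds a null
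term \citep{mpm10} to the derivative of a Lyapunov function. It then expands the
result into four double sums, changes variables, regroups the sums in Kronecker
form, and invokes a structural relaxation lemma.

In this note, we keep their Lyapunov function and replace that chain by one
observation: a signed sum of the three families of blocks in the condition does
not depend on the controller index. The condition therefore splits into a plant
term and an adaptation term, and each is an exact derivative.

The printed statement in \citet{ocm} needs a correction, since its matrix
differs from the one obtained in its proof. That proof also treats the parameter
as constant, and takes the estimation error to stay where the condition holds.
We use the derived matrix, state these two premises explicitly, and impose
nothing else. Section~\ref{sec:ex} gives a counterexample for each of the three
points.

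\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm,
$\mathbf 1$ for a vector of ones, $\otimes$ for the Kronecker product, and
$\He(Y)=Y+Y^T$. A block $\star$ is the transpose of the opposite block, and
$[Y]$ is the block matrix with $(i,j)$ block $Y_{ij}$. Indices run from $1$ to
$r$. For arbitrary $a,b\in\R^r$,
\[
Y(a)=\sum_i a_iY_i,\qquad
Y(a,b)=\sum_{i,j}a_ib_jY_{ij}=(a\otimes I)^T[Y](b\otimes I).
\]

\section{Problem Statement}

The plant and the controller are
\begin{equation}\label{eq:plant}
\dot x=A(\alpha)x+B(\alpha)u,\qquad u=K(\ha)x,
\end{equation}
with $x\in\R^{n_x}$ and $u\in\R^{n_u}$. The vertices $A_i,B_i$ are known, and
the unknown parameter $\alpha$ belongs to
$\Omega_r=\{a\in\R^r:\mathbf 1^Ta=1,\ a_i\ge0\}$. Its estimate $\ha(t)$ has
error $\da=\ha-\alpha$. Define
\[
\mathcal H=\{d\in\R^r:\mathbf 1^Td=0\},\qquad
\Pi=\{d\in\mathcal H:|d_i|\le1\text{ for all }i\}.
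\]
Then $\da\in\mathcal H$ whenever $\mathbf 1^T\ha=1$, and $\da\in\Pi$ whenever
$\ha\in\Omega_r$.

\begin{prob}
For constant unknown $\alpha\in\Omega_r$, give conditions on the gains $K_i$
and on the law for $\ha$ under which the closed-loop signals are bounded and
$x(t)\to0$.
\end{prob}

\section{LMI Design Condition}

The decision variables of \citet{ocm} are a scalar $\mu>0$, matrices
$X_i\in\R^{n_u\times n_x}$, and matrices $P_i=P_i^T>0$, $L_{ij}$, $N$ in
$\R^{n_x\times n_x}$. They enter through the blocks
\begin{gather*}
\hat Q_{ij}=\begin{bmatrix}
\He(A_iN+B_iX_j)&\star\\
P_i-N^T+\mu(A_iN+B_iX_j)&-\mu\He(N)\end{bmatrix},\\
\Phi_{ij}=\begin{bmatrix}L_{ij}&\star\\-\mu B_iX_j&0\end{bmatrix},\qquad
\Psi_{ij}=\begin{bmatrix}\He(B_iX_j)+L_{ij}&0\\0&0\end{bmatrix}.
\end{gather*}
Set
\begin{equation}\label{eq:theta}
\Theta=\frac12\He\begin{bmatrix}[\hat Q]&-[\Phi]\\0&-[\Psi]\end{bmatrix},
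\qquad
\zeta=\zeta(\alpha,d)=
\begin{bmatrix}\alpha\otimes I_{2n_x}\\ d\otimes I_{2n_x}\end{bmatrix}.
\end{equation}
By definition, $\zeta^T\Theta\zeta=\frac12\He M(d)$, where
\begin{equation}\label{eq:M}
M(d)=\hat Q(\alpha,\alpha)-\Phi(\alpha,d)-\Psi(d,d).
\end{equation}

\begin{thm}[\citealp{ocm}, corrected as in Remark~\ref{rem:statement}]
\label{thm:main}
Let $\alpha\in\Omega_r$ be constant, and let $\mathcal D\subseteq\mathcal H$ be
closed and nonempty. Suppose that, for some matrix $\mathcal N$ and matrix
function $\mathscr B$ of compatible sizes,
\begin{equation}\label{eq:lmi}
\Theta+\He\bigl(\mathcal N\mathscr B(\alpha,d)\bigr)<0,\qquad
\mathscr B(\alpha,d)\,\zeta(\alpha,d)=0,\qquad\forall d\in\mathcal D.
\end{equation}
Then $N$ is invertible. Take $K_i=X_iN^{-1}$, any $\gamma>0$, and the
adaptation law
\begin{align}
\dot{\ha}_j&=g_j-\frac1r\sum_kg_k,\qquad \mathbf 1^T\ha(0)=1,\label{eq:law}\\
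g_j&=-\gamma\sum_k\ha_k\,
x^T\bigl(N^{-T}L_{kj}N^{-1}+\He(N^{-T}B_kK_j)\bigr)x.\label{eq:g}
\end{align}
Every maximal solution along which $\da\in\mathcal D$ exists for all $t\ge0$,
has $x,\ha,u,\dot x,\dot{\ha}$ bounded, and satisfies $x(t)\to0$.
\end{thm}

Since \eqref{eq:law} conserves $\mathbf 1^T\ha$, the choice
$\mathcal D=\mathcal H$ covers every solution. In a design, \eqref{eq:lmi} is
imposed for all $\alpha\in\Omega_r$, and the conclusion holds for each of them.

\begin{proof}
Multiplying the inequality in \eqref{eq:lmi} by $\zeta^T$ and $\zeta$, which has
full column rank, gives $\He M(d)<0$ on $\mathcal D$. The lower right block of
$M(d)$ is $-\mu\He(N)$, so $N$ is invertible.

The matrix $\hat Q_{ij}+\Phi_{ij}-\Psi_{ij}$ does not depend on $j$, because
$X_j$ and $L_{ij}$ cancel. As $\mathbf 1^T\da=0$, it follows that
$-\Phi(\alpha,\da)=\hat Q(\alpha,\da)-\Psi(\alpha,\da)$. By bilinearity,
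\begin{equation}\label{eq:split}
M(\da)=\hat Q(\alpha,\ha)-\Psi(\ha,\da).
\end{equation}
Put $z=N^{-1}x$ and $y=[z^T\ \dot z^T]^T$. Then \eqref{eq:plant} reads
$N\dot z=Fz$ with $F=A(\alpha)N+B(\alpha)X(\ha)$, and \eqref{eq:g} reads
$g_j=-\gamma\sum_k\ha_k\,y^T\Psi_{kj}y$. Hence
\begin{align*}
y^T\hat Q(\alpha,\ha)y
&=2z^TP(\alpha)\dot z+2(z+\mu\dot z)^T(Fz-N\dot z)
=\frac{d}{dt}\,z^TP(\alpha)z,\\
-y^T\Psi(\ha,\da)y
&=\frac{\da^Tg}{\gamma}=\frac{\da^T\dot{\ha}}{\gamma}
=\frac{d}{dt}\,\frac{|\da|^2}{2\gamma}.
\end{align*}
Adding these, we obtain
\begin{equation}\label{eq:V}
\dot V=y^TM(\da)y\le0,\qquad V=z^TP(\alpha)z+\frac{|\da|^2}{2\gamma}.
\end{equation}

Thus $x$ and $\ha$ are bounded, and the solution is global. The signals
$u,\dot x,\dot{\ha}$ are polynomials in $(x,\ha)$, so they are bounded too.
Since $\da$ stays in a compact subset of $\mathcal D$, there is $\varepsilon>0$
with $\dot V\le-\varepsilon(|z|^2+|\dot z|^2)\le-2\varepsilon z^T\dot z$. Both
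$V$ and $V+\varepsilon|z|^2$ are therefore nonincreasing and nonnegative, so
$|z|^2$ has a limit. The limit is zero, as otherwise $V\to-\infty$.
\end{proof}

\begin{rem}\label{rem:statement}
Apart from restoring the hats in \eqref{eq:law} and leaving the size of
$\mathcal N$ free, Theorem~\ref{thm:main} differs from the printed statement in
three places.
\begin{enumerate}
\item[i)] The last formula for $\dot V$ in \citet{ocm} contains exactly the
matrix \eqref{eq:M}. Their statement, however, displays a matrix
$\Theta_{\rm pr}$ for which
\[
\zeta^T\Theta_{\rm pr}\zeta
=\tfrac12\He\bigl(\hat Q(\alpha,\alpha)-\Phi(d,\alpha)+\Psi(d,d)\bigr).
\]
With this matrix the theorem fails (Example~\ref{ex:printed}).
\item[ii)] Their model allows $\alpha$ to vary, but their $\dot V$ is computed
with $\dot\alpha=0$. For varying $\alpha$ the theorem fails
(Example~\ref{ex:varying}).
\item[iii)] Their statement does not specify the range of $\da$, and their
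preceding discussion takes $\da\in\Pi$. The set $\mathcal D$ covers both this
reading and the unrestricted one, $\mathcal D=\mathcal H$. The law
\eqref{eq:law} does not itself keep $\da$ in $\Pi$, and solutions that leave
$\Pi$ may diverge (Example~\ref{ex:range}).
\end{enumerate}
\end{rem}

\begin{rem}
The function $V$ is that of \citet{ocm}, and the vanishing term in
$y^T\hat Q(\alpha,\ha)y$ is their null term. The saving comes from
\eqref{eq:split}, which removes the expansion and regrouping of $\dot V$. Their
relaxation lemma is an equivalence of Finsler type, of which only the immediate
direction, multiplication by $\zeta$, is needed. The original proof stops at the
sign of $\dot V$. Our last paragraph supplies the convergence, by the classical
argument that $z,\dot z\in L^2$ forces $z\to0$ \citep{dv75,fw16}.
\end{rem}

The proof of the theorem is complete. As a complement, when \eqref{eq:lmi} is
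known only on $\Pi$, the premise $\da\in\Pi$ can be enforced in two ways. The
second borrows the lazy projection of dual averaging \citep{nes09}; see
\citet{bs21} for related mirror descent laws in adaptive control.

\begin{cor}\label{cor:main}
Let $\alpha\in\Omega_r$ be constant, let \eqref{eq:lmi} hold with
$\mathcal D=\Pi$, and take $K_i=X_iN^{-1}$. The solution is global, all signals
are bounded and $x(t)\to0$ in each of the following cases.
\begin{enumerate}
\item[a)] The law is \eqref{eq:law} and $2\gamma V(0)<1$. For
$\ha(0)=\mathbf 1/r$ and any $x(0)$, this holds if
$2\gamma r\max_i z(0)^TP_iz(0)<1$.
\item[b)] The gain $\gamma>0$ and the state $x(0)$ are arbitrary, and
\eqref{eq:law} is replaced by
\[
\dot\theta_j=g_j-\frac1r\sum_kg_k,\qquad\theta(0)\in\Omega_r,\qquad
\ha=\pi(\theta),
\]
where $\pi$ is the Euclidean projection onto $\Omega_r$.
\end{enumerate}
\end{cor}

\begin{proof}
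a) Initially $|\da|<1$. Up to a first time at which $|\da|=1$, we would have
$\da\in\Pi$, and \eqref{eq:V} would give $|\da|^2\le2\gamma V(0)<1$. So there is
no such time, and Theorem~\ref{thm:main} applies. For the last claim, use
$|\mathbf 1/r-\alpha|^2=|\alpha|^2-1/r\le1-1/r$.

b) The projection onto a closed convex set is $1$-Lipschitz, and
$|\theta-\pi(\theta)|^2$ has gradient $2(\theta-\pi(\theta))$ \citep{mor65}. So
the closed loop is locally Lipschitz, and
$W=|\theta-\alpha|^2-|\theta-\pi(\theta)|^2\ge0$ satisfies $\dot W=2\da^Tg$.
Now $\da$ always lies in the compact set $\Pi$. With $W$ in place of $|\da|^2$,
\eqref{eq:V} therefore holds and gives $\dot V\le-\varepsilon|y|^2$ for some
$\varepsilon>0$. Thus $z$ is bounded and square integrable. Since
$|\dot\theta|\le C|z|^2$ for a constant $C$, the state $\theta$ is bounded too.
The proof of Theorem~\ref{thm:main} then ends as before.
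\end{proof}

\section{Comparative examples}\label{sec:ex}

This section compares Theorem~\ref{thm:main} with the three readings excluded in
Remark~\ref{rem:statement}.

To verify \eqref{eq:lmi} with $T=\Theta$ or $T=\Theta_{\rm pr}$, it suffices to
check that $G=\zeta^TT\zeta<0$. Indeed, let $R$ be the orthogonal projector onto
$\ker\zeta^T$, and put $S=T\zeta G^{-1}\zeta^TT-R\le0$. If $v^TSv=0$, then
$v=\zeta w$ with $Gw=0$, so $S<0$. Since $S\zeta=T\zeta$, we may take
$\mathscr B=S-T$ and $\mathcal N=I/2$. All examples have $r=3$, so padding with
zeros gives the multiplier dimension $2n_xr(r-1)+2n_x$ used in \citet{ocm}.

The first two examples are scalar. For $c>0$ and $\ell\in\R$, take
$\gamma=3/2$ and
\[
B_i=N=\mu=1,\quad (X_1,X_2,X_3)=(1,0,0),\quad A_i=-c-X_i,\quad
P_i=1+c,\quad L_{ij}=\ell X_j.
\]
The closed loop satisfies
\[
\dot x=(\da_1-c)x,\qquad \frac{d}{dt}\da_1=-(\ell+2)x^2.
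\]
Here $\Phi_{ij}$ and $\Psi_{ij}$ do not depend on $i$. Hence, for
$\alpha\in\Omega_3$ and $d\in\mathcal H$,
\begin{equation}\label{eq:scalar}
\zeta^T\Theta_{\rm pr}\zeta=\begin{bmatrix}-2c&0\\0&-2\end{bmatrix},\qquad
\zeta^T\Theta\zeta=\begin{bmatrix}-2c-\ell d_1&d_1\\d_1&-2\end{bmatrix}.
\end{equation}

\begin{exmp}[The printed matrix]\label{ex:printed}
Let $c=1/2$ and $\ell=-2$. By \eqref{eq:scalar}, the printed condition holds on
all of $\Omega_3\times\mathcal H$. Take $\alpha=(0,1,0)^T$ and
$\ha(0)=(1,0,0)^T$. Since $g=0$, the estimate stays at this point of the
simplex, and $\dot x=x/2$ is unstable.
\end{exmp}

\begin{exmp}[The range of the error]\label{ex:range}
Let $c=2$ and $\ell=-3$. The second matrix in \eqref{eq:scalar} has determinant
$8-6d_1-d_1^2\ge1$ for $|d_1|\le1$. So both versions of the condition hold on
$\Omega_3\times\Pi$. Start from $\ha(0)=\alpha$ and $x(0)=\sqrt5$, and put
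$s=\da_1-2$. Then $\dot x=sx$ and $\dot s=x^2$, so $x^2-s^2\equiv1$. Therefore
$\dot s=1+s^2$, and the solution escapes in finite time.
\end{exmp}

\begin{exmp}[A varying parameter]\label{ex:varying}
Let $B_i$, $X_i$, $L_{ij}$ be zero, so that $\ha$ is constant and
$\Theta=\Theta_{\rm pr}$. Take $\mu=3$ and
\begin{gather*}
A_1=\begin{bmatrix}-1&0\\4&-1\end{bmatrix},\quad
A_2=A_3=\begin{bmatrix}-1&-4\\0&-1\end{bmatrix},\quad
N=\begin{bmatrix}1&-3\\3&1\end{bmatrix},\\
P_1=\begin{bmatrix}4&-6\\-6&40\end{bmatrix},\quad
P_2=P_3=\begin{bmatrix}40&6\\6&4\end{bmatrix}.
\end{gather*}
Then $P_i=N^T-3A_iN>0$, so $M(d)=\diag(\He(A(\alpha)N),-6I)$. This is negative
definite on $\Omega_3\times\mathcal H$, because
\[
\He(A_1N)=\begin{bmatrix}-2&4\\4&-26\end{bmatrix}<0,\qquad
\He(A_2N)=\begin{bmatrix}-26&-4\\-4&-2\end{bmatrix}<0.
\]
Let $\alpha(t)$ alternate between the first two vertices at unit intervals. The
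transition matrix over one period is
\[
e^{A_2}e^{A_1}=e^{-2}\begin{bmatrix}-15&-4\\4&1\end{bmatrix},
\]
with spectral radius $(7+4\sqrt3)e^{-2}>1$. Hence some solutions are unbounded.
\end{exmp}

\section{Conclusion}

The adaptive gain-scheduling theorem of \citet{ocm} follows from the identity
\eqref{eq:split} and a monotonicity argument. It holds with the corrected matrix
\eqref{eq:theta}, for constant parameters, and for errors that stay in a closed
set on which the condition is satisfied. The examples show that none of these
premises can be dropped. The last one is automatic on $\mathcal H$, and on $\Pi$
it can be enforced by a small adaptation gain with a centered initial estimate,
or by projecting the estimate.

\end{document}
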